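\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}

\title{A sharp no-go theorem for one-layer feedforward networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Giusti and Itskov proved that any collection of maximal activity patterns on $n$ neurons can be produced by a one-layer feedforward network. Their network spends an input neuron on each pattern, which for a typical code amounts to order $2^n/n^{1/2}$ inputs. We ask how many inputs are needed, and find that for almost every code the answer is $\Theta(2^n/n^{7/2})$. More generally, with $p$-bit integer weights, $p\geq C\log n$, almost every code needs $\Theta\bigl(N/(n\min\{p,n^2\})\bigr)$ inputs, where $N=\binom{n}{\lfloor n/2\rfloor}$. Thus each synapse can store order $n^2$ bits of the code, and no more even if its weight is an arbitrary real number. We also show that every code can be realized with $O(N/n)$ inputs, each having at most four distinct small integer weights, and that this is optimal for such networks. Both results have counterparts for sparse codes.

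The proofs combine linear programming duality, a count of sign patterns, and a way of reading the digits of a synaptic weight by testing membership in a polytope.
\end{abstract}

\maketitle

\section{Introduction}

One would like to infer the architecture of a neural circuit from the patterns of activity that it produces. The no-go theorem of Giusti and Itskov \cite{GI} sets a limit to this program. If only the maximal patterns are recorded, then every possible observation is consistent with a single layer of uncoupled neurons driven by unconstrained nonnegative inputs.

Their theorem leaves the size of the input layer free, and their construction dedicates an input neuron to each maximal pattern. Once the number of inputs is bounded, some codes do rule out a one-layer network. It is natural to ask at what size this stops being so. Later work has addressed which codes can be realized exactly, through obstructions such as shellability of the polar complex \cite{IKR} and through constructions for special families \cite{Li}. We know of no earlier general improvement on one input per pattern.

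We determine the required number of inputs, up to a constant factor, for almost all codes. For $n$ output neurons it is smaller than the number of maximal patterns by a factor of order $n^3$, although an input neuron has only $n$ synapses. We also determine how the answer depends on synaptic precision. Starting from order $\log n$ bits per weight, the number of inputs is inversely proportional to the number of bits. This continues up to order $n^2$ bits, after which further precision gains at most a constant factor.

A second, simpler construction applies to every code and saves a factor of order $n$ in the worst case. Like the network of \cite{GI}, it gives each input a bounded number of distinct small integer weights, and it is optimal in that class.

\section{Background}

We use the model of \cite{GI}. A \emph{one-layer feedforward network} with $m$ inputs and $n$ outputs consists of a weight matrix $U\in\R^{n\times m}$ and thresholds $\theta_1,\dots,\theta_n>0$. Given input rates $y\in\R^m_{\geq0}$, neuron $i\in[n]=\{1,\dots,n\}$ is active when $(Uy)_i>\theta_i$. The \emph{code} of the network is
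\[
\C(U,\theta)=\bigl\{\,\{i : (Uy)_i>\theta_i\} \;:\; y\in\R^m_{\geq 0}\bigr\}\subseteq 2^{[n]}.
\]
For $\C\subseteq2^{[n]}$, write $\max(\C)$ for the set of inclusion-maximal members of $\C$, and $\Delta(\C)$ for the simplicial complex of all subsets of members of $\C$. Our simplicial complexes always contain $\emptyset$. A \emph{coarse code} is a nonempty family $\M\subseteq 2^{[n]}$ in which no member contains another. A network \emph{realizes} $\M$ if $\max(\C(U,\theta))=\M$.

The no-go theorem states that every coarse code is realized by some network. The network built in \cite{GI} has weights $1$ and $-n$, and between $|\M|$ and $|\M|+n$ inputs. This number is of order $\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$, both in the worst case and for a typical code.

We say that a network has \emph{$p$-bit weights} if the entries of $U$ are integers of absolute value at most $2^p$. The value $p=\infty$ stands for arbitrary real weights. Let $m_p(\M)$ be the least number of inputs of a network with $p$-bit weights that realizes $\M$. It matters here that the inputs range over the whole orthant. If they could be confined to an arbitrary convex set, then $n$ inputs would always suffice, and the code would be stored in the shape of that set. Logarithms are to base $2$.

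\section{Results}

Our main result covers both unrestricted codes and sparse codes, in which a fixed fraction of the neurons is active in each maximal pattern.

\begin{thm}[Sharp no-go theorem]\label{T:main}
Let $\M$ be chosen uniformly at random from one of the following ensembles:
\begin{enumerate}
\item[(a)] all coarse codes on $n$ neurons, in which case put $N=\binom n{\lfloor n/2\rfloor}$;
\item[(b)] all nonempty families of $\lfloor sn\rfloor$-subsets of $[n]$, for a fixed $s\in(0,\frac12]$, in which case put $N=\binom n{\lfloor sn\rfloor}$.
\end{enumerate}
There is a constant $C$, absolute in case \textup{(a)} and depending only on $s$ in case \textup{(b)}, such that with probability tending to $1$ as $n\to\infty$,
\[
\frac{N}{4n\min\{p,n^2\}}\;\leq\; m_p(\M)\;\leq\;\frac{CN}{n\min\{p,n^2\}}
\]
for $p=\infty$ and for all integers $p\geq C\log n$. In particular, almost every coarse code satisfies $m_\infty(\M)=\Theta(2^n/n^{7/2})$.
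\end{thm}

The upper bound comes from an explicit construction, which prescribes the whole code and not only its maximal patterns. For a simplicial complex $\Delta\subseteq2^{[n]}$, let $D_k(\Delta)$ be the number of maximal patterns whose size is not $k$, plus the number of $(k-1)$-subsets of $[n]$ that are not in $\Delta$.

\begin{thm}\label{T:construction}
For each $s\in(0,\frac12]$ there is a constant $C$ with the following property. Let $n\geq C$, $sn\leq k\leq(1-s)n$ and $p\geq C\log n$, and put $N=\binom nk$. Then every simplicial complex $\Delta\subseteq 2^{[n]}$ equals $\C(U,\theta)$ for a network with $p$-bit weights and at most
\[
\frac{CN}{n\min\{p,n^2\}}+2^{n/10}D_k(\Delta)
\]
inputs. If $\Delta$ consists of all sets of size less than $k$ together with an arbitrary family of $k$-sets, the second term can be omitted.
\end{thm}

Thus \emph{every} nonempty family of $k$-sets is the family of largest patterns of a network with $O(N/n^3)$ inputs. By Proposition~\ref{P:count} below, this worst-case bound is optimal.

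The construction follows the outline of Lupanov's method for Boolean circuits \cite{Lu}: most of the network stores a table, and a small shared part reads it. Packing many bits into one weight is familiar from VC-dimension bounds for deep networks \cite{BMM}, where further layers extract the bits. Here there are no further layers, and the bits are read by a convex condition. The closest work is that of Kalmanovich and Kontorovich \cite{KK}, who use deformed products \cite{AZ} to determine the VC-dimension of polytopes with a bounded number of vertices. Lemma~\ref{L:memory} is a version of their shattering construction, and we give a direct proof because we need to control the number of bits. The main new step is in Section~\ref{S:construction}. There are no test points that we may place freely, so the neurons of a candidate pattern must themselves select the table entry and carry out the test.

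The codes in Theorem~\ref{T:main} are typical ones. For arbitrary codes we have the following bound.

\begin{thm}\label{T:every}
Let $\Delta\subseteq2^{[n]}$ be any simplicial complex, and put $N=\binom n{\lfloor n/2\rfloor}$. Then $\Delta=\C(U,\theta)$ for a network with $O(N/n)$ inputs, in which each column of $U$ takes at most four values, all integers of absolute value at most $3n^2$. If all patterns of $\Delta$ have size at most $sn$, for a fixed $s\in(0,\frac12)$, the same holds with $N=\binom n{\lfloor sn\rfloor}$ and a constant depending on $s$.

In both cases some coarse codes need $\Omega(N/n)$ inputs of this kind, even if the four values may be integers of absolute value up to $2^n$.
\end{thm}

The proof decomposes $\Delta$ into threshold complexes by means of covering codes, an idea that Olsen \cite{Ol} used to bound the dimension of simple games. We show that, with the help of a few shared inputs, each piece costs a single input.

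\section{Conclusions}

Almost every coarse code rules out all one-layer networks with fewer than $c\,2^n/n^{7/2}$ inputs, and is produced by one with $C\,2^n/n^{7/2}$ inputs, for suitable constants $0<c<C$. This locates, up to a constant factor, the size at which the no-go theorem takes effect. The smallest networks need finely tuned weights, and Theorem~\ref{T:main} gives the cost of coarser ones.

One question remains open. With unrestricted real weights, our results place the maximum of $m_\infty(\M)$ over \emph{all} coarse codes between $\Omega(2^n/n^{7/2})$ and $O(2^n/n^{3/2})$. We do not know whether some codes are substantially harder to realize than typical ones.

\section{Proofs of the main results}

It is convenient to remove the thresholds from the problem. Put
\[
\Delta(U)=\{\sigma\subseteq[n] : \text{some $y\geq0$ has $(Uy)_i>0$ for all $i\in\sigma$}\}.
\]
A \emph{certificate} for $\tau\subseteq[n]$ is a nonzero vector $\lambda\in\R^n_{\geq0}$, supported in $\tau$, such that $\lambda\cdot v\leq0$ for every column $v$ of $U$.

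\begin{lem}\label{L:basic}
Let $U\in\R^{n\times m}$, and let the thresholds $\theta_i$ be positive.
\begin{enumerate}
\item[(i)] $\Delta(\C(U,\theta))=\Delta(U)$.
\item[(ii)] The matrix $U'=[\,U\mid -I_n\,]$ satisfies $\C(U',\theta)=\Delta(U)$.
\item[(iii)] A set $\tau$ lies outside $\Delta(U)$ if and only if it has a certificate.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows by scaling $y$. Nonpositive columns do not change $\Delta(U)$, so $\C(U',\theta)\subseteq\Delta(U)$. Conversely, once the neurons of $\sigma\in\Delta(U)$ are above threshold, the new inputs can silence each of the other neurons separately. This gives (ii). Part (iii) is Ville's theorem of the alternative, applied to the rows of $U$ in $\tau$.
\end{proof}

For the upper bounds it therefore suffices to find $U$ with $\Delta(U)=\Delta$ and then add $n$ inputs. This additional cost is negligible in all our estimates.

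\subsection{The lower bound}

We count sign patterns of determinants, as Kupavskii \cite{Ku} does for polytopes. We use the following standard bound \cite[Theorem 6.2.1]{Ma}: if $t\geq v\geq2$, then $t$ real polynomials of degree at most $d$ in $v$ variables have at most $(50dt/v)^v$ sign patterns in $\{-,0,+\}^t$.

\begin{prop}\label{P:count}
Let $n\geq3$, $1\leq N\leq 2^n$ and $2\leq p\leq\infty$. Networks with $p$-bit weights and at most $N/(4n\min\{p,n^2\})$ inputs realize at most $2^{N/2}$ coarse codes on $n$ neurons.
\end{prop}

\begin{proof}
Adding zero columns, we may assume that there are exactly $m=\lfloor N/(4n\min\{p,n^2\})\rfloor$ inputs. The case $m=0$ is trivial. If $p<n^2$, there are at most $2^{(p+2)nm}\leq2^{N/2}$ matrices, and Lemma~\ref{L:basic}(i) finishes the proof.

Now let $p\geq n^2$, and allow all real matrices. We claim that the signs of the minors of $U$ determine $\Delta(U)$. The certificates for $\tau$, together with $0$, form a pointed polyhedral cone. If this cone is nonzero, take $\lambda$ on an extreme ray, with support $\tau'\subseteq\tau$. There is then a set $I$ of $|\tau'|-1$ columns such that the submatrix $U[\tau',I]$ has full column rank and $\lambda$ spans its left kernel. Hence $\lambda$ is proportional to the vector of signed maximal minors of $U[\tau',I]$, where the empty minor is $1$. The product of this vector with any column of $U$ is zero or, up to a sign determined by the indices, a minor of $U$. The signs of the minors therefore tell us whether one of these vectors, or its negative, is a certificate for $\tau$. This proves the claim.

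There are at most $\binom{n+m}{n}\leq 2^{n(n+1)}$ minors, each of degree at most $n$ in the $nm$ entries. Padding the list to $t=2^{n(n+1)}$ polynomials, we bound the number of sign patterns by
\[
2^{nm(n^2+n+6)}\leq 2^{2n^3m}\leq2^{N/2}.\qedhere
\]
\end{proof}

\subsection{Storing bits in a point}

In the next lemma a point stores $r$ words, each with $q$ digits of $h$ bits, together with a label $c\in[J]$. Any one bit can be read by testing membership in a polytope with few vertices; compare \cite[Lemmas 5.1--5.3]{KK}.

\begin{lem}\label{L:memory}
Let $r,q,h,J$ be positive integers, and put $T=rqh$, $Q=2^h$ and $d=2r+2q+2$. There are points $w(c,z)\in\Z^d$, for $c\in[J]$ and $z\in\{0,1\}^T$, and sets $K(c,u)\subset\Z^d$ of size at most $4rqQ$, for $c\in[J]$ and $u\in[T]$, with the following property. For all $z^1,\dots,z^J\in\{0,1\}^T$ and all $c,u$:
\begin{enumerate}
\item[(i)] if $z^c_u=1$, then $w(c,z^c)\in\conv K(c,u)$;
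\item[(ii)] if $z^c_u=0$, then some affine function $\psi$ with integer coefficients satisfies $\psi\geq1$ on $K(c,u)$ and $\psi(w(c',z^{c'}))\leq-1$ for every $c'\in[J]$.
\end{enumerate}
All coordinates and coefficients have absolute value at most $H^{O(1)}$, where $H=rqJ(3Q)^{q+1}$ and the implied constant is absolute.
\end{lem}

\begin{proof}
\emph{One word.} Put $L_j=(3Q)^j$. For a word $t\in\{0,\dots,Q-1\}^q$, define $x_0=0$ and $x_j=x_{j-1}+L_jt_j$. By induction,
\begin{equation}\label{E:gap}
0\leq x_{j-1}\leq L_j/3\qquad(1\leq j\leq q+1).
\end{equation}
In $\R^{2q+2}$, with basis $e_1,\dots,e_q,f_0,\dots,f_q,g$, encode $t$ by the point
\[
\omega(t)=e_1+\dots+e_q+x_qf_q+x_q^2\,g.
\]
For $j\in[q]$, a digit $t'\in\{0,\dots,Q-1\}$ and a real number $Y$, put $X=L_jt'+Y$ and
\[
v(j,t',Y)=e_j+Xf_j-Yf_{j-1}+(X^2-Y^2)\,g.
\]
This is an affine function of $Y$, since the terms in $Y^2$ cancel. By telescoping,
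\begin{equation}\label{E:telescope}
\omega(t)=\sum_{j=1}^q v(j,t_j,x_{j-1}).
\end{equation}

Fix a digit position $j^*$ and one of its $h$ bits. Let $G$ consist of the points $q\,v(j,t',Y)$ with $Y\in\{0,L_j/3\}$, omitting those for which $j=j^*$ and the chosen bit of $t'$ is $0$. Then $|G|\leq2qQ$, and $G$ does not depend on $t$. If the chosen bit of $t_{j^*}$ is $1$, then \eqref{E:gap} and \eqref{E:telescope} show that $\omega(t)\in\conv G$.

Suppose instead that this bit is $0$. Define a linear function $\varphi$ by
\[
\varphi(e_j)=x_j^2-x_{j-1}^2,\qquad\varphi(f_j)=-2x_j,\qquad\varphi(g)=1.
\]
Then
\[
\varphi(v(j,t',Y))=(X-x_j)^2-(Y-x_{j-1})^2 .
\]
Here $X-x_j=L_j(t'-t_j)+(Y-x_{j-1})$. So the value is $0$ when $t'=t_j$, and in particular $\varphi(\omega(t))=0$. If $t'\neq t_j$ and $Y\in\{0,L_j/3\}$, then $|Y-x_{j-1}|\leq L_j/3$ and $|X-x_j|\geq2L_j/3$, so the value is a positive integer. Every point of $G$ with $j=j^*$ has $t'\neq t_{j^*}$. Subtracting the $e_{j^*}$-coordinate from $\varphi$ therefore gives a function $\varphi'$ that is nonnegative on $G$ and equals $-1$ at $\omega(t)$. The function $\chi=2\varphi'+1$ is at least $1$ on $G$ and equals $-1$ at $\omega(t)$.

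\emph{Several words.} Only the $(f_q,g)$-coordinates of $\omega(t)$ depend on $t$. We keep one copy of the other $2q$ coordinates, take $r$ copies of the $(f_q,g)$-plane, and add a last plane for the label. Split $z$ into $r$ words. Let $w(c,z)$ have $e_1+\dots+e_q$ in the common coordinates, the pair $(x_q,x_q^2)$ of the $i$th word in the $i$th plane, and $(c,c^2)$ in the last plane.

Suppose that position $u$ belongs to the $i$th word. Place the corresponding set $G$ in the common coordinates and the $i$th plane. In the other $r-1$ word planes, let $S$ be the vertex set of the simplex $\{\xi\geq0:\sum\xi_l\leq2rL_{q+1}^2\}$. By \eqref{E:gap}, this simplex contains the projections of all the points $w(c,z)$. Put
\[
K(c,u)=G\times S\times\{(c,c^2)\}.
\]
This set has at most $2qQ(2r-1)$ points. The convex hull of a product is the product of the convex hulls, so (i) holds.

For (ii), take the function $\chi$ for the $i$th word of $z^c$, regarded as a function on $\R^d$. Write $(\xi',\xi'')$ for the last two coordinates, and put
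\[
\psi=\chi-Z\,(\xi''-2c\,\xi'+c^2),\qquad Z=1+\max_{c'}|\chi(w(c',z^{c'}))|.
\]
The expression in parentheses vanishes on $K(c,u)$ and equals $(c'-c)^2$ at $w(c',z^{c'})$. This proves (ii). The size bounds follow from the formulas and \eqref{E:gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:construction}}\label{S:construction}

We assume throughout that $n$ is large in terms of $s$, and write $D=D_k(\Delta)$.

\medskip
\noindent\emph{Parameters.}
Define $\delta\in(0,\frac12]$ by $1-s=2^{-2\delta}$, and put $r=\lfloor sn/20\rfloor$. Let $\ell$ and $q$ be integers, to be chosen at the end, with
\begin{equation}\label{E:range}
(8/\delta)\log n\leq\ell\leq r,\qquad 1\leq q\leq r.
\end{equation}
Apply Lemma~\ref{L:memory} with $h=\lfloor\delta\ell\rfloor$ and $J=2^\ell$. Since $h\leq\ell$ and $\log n\leq\ell$, we have $nH=2^{O(q\ell)}$.

Partition $[n]=A\sqcup B\sqcup R$ with $|A|=|B|=\ell$. We write a $k$-set $\sigma$ as $\alpha\cup\beta\cup\rho$, its parts in $A$, $B$ and $R$, and put $a=|\alpha|$ and $b=|\beta|$. Either of the pairs $(\alpha,\rho)$ and $(\beta,\rho)$ determines both $a$ and $b$. Also $|\rho|\geq k-2\ell\geq18r\geq d+1$.

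As $\sigma$ ranges over the $k$-sets, the number of distinct sets $\sigma\setminus A$ is at most
\begin{equation}\label{E:traces}
E=(n+1)^2\,2^{-2\delta\ell}N,
\end{equation}
and the same holds for $\sigma\setminus B$. To see this, put $\pi=k/n$. The most likely value of a binomial distribution has probability at least $1/(n+1)$, so $N\pi^k(1-\pi)^{n-k}\geq1/(n+1)$. On the other hand, $\binom{n-\ell}{k-a}\pi^{k-a}(1-\pi)^{n-\ell-k+a}\leq1$. Hence
\[
\binom{n-\ell}{k-a}\leq(n+1)N\pi^a(1-\pi)^{\ell-a}\leq(n+1)N(1-s)^\ell,
\]
and we sum over $0\leq a\leq\ell$.

Call $\rho\subseteq R$ \emph{good} if every $k$-set whose part in $R$ is $\rho$ has all its proper subsets in $\Delta$. Call a $k$-set $\alpha\cup\beta\cup\rho$ \emph{regular} if $a,b\geq1$ and $\rho$ is good. A $(k-1)$-set lies in at most $n$ sets of size $k$, so at most $nD$ sets $\rho$ are not good. By \eqref{E:traces}, at most $2E+n4^\ell D$ of the $k$-sets are not regular.

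\medskip
\noindent\emph{The columns.}
For each $b$, give the $b$-subsets $\beta$ of $B$ distinct addresses $(c(\beta),u(\beta))$, where $1\leq c(\beta)\leq\lceil\binom\ell b/T\rceil$ and $u(\beta)\in[T]$. For a pair $(\alpha,\rho)$ arising from a regular set, define $z^c(\alpha,\rho)\in\{0,1\}^T$ as follows. Its $u$th bit is $1$ exactly when $(c,u)$ is the address of a $b$-set $\beta$ with $\alpha\cup\beta\cup\rho\in\Delta$.

For $\xi\in\Z^d$, let $\iota_\rho(\xi)\in\Z^\rho$ have the entries of $\xi$ on the first $d$ neurons of $\rho$, minus their sum on the next neuron, and $0$ on the rest. This map is linear, and the entries of $\iota_\rho(\xi)$ sum to zero. Choose an integer $F=2^{O(q\ell)}$ that exceeds $\|\iota_\rho(\xi)\|_1$ for all the points $\xi$ in Lemma~\ref{L:memory}, and put $W=n^2F$. We form an integer matrix $V$ with three kinds of columns.
\begin{itemize}
\item For each $(\alpha,\rho)$ arising from a regular set, and each $c\leq\lceil\binom\ell b/T\rceil$, there is a \emph{storage column}. It equals $Fb$ on $\alpha$, $-Fa$ on all of $B$, $\iota_\rho\bigl(w(c,z^c(\alpha,\rho))\bigr)$ on $\rho$, and $-W$ elsewhere.
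\item For each $(\beta,\rho)$ arising from a regular set, and each $\xi\in K(c(\beta),u(\beta))$, there is a \emph{reading column}. It equals $-Fb$ on all of $A$, $Fa$ on $\beta$, $-\iota_\rho(\xi)$ on $\rho$, and $-W$ elsewhere.
\item For each $\sigma\in\max(\Delta)$ that is not a regular $k$-set, there is a \emph{private column}, as in \cite{GI}. It equals $1$ on $\sigma$ and $-W$ elsewhere.
\end{itemize}
The storage columns of $(\alpha,\rho)$ and the reading columns of $(\beta,\rho)$ are said to \emph{match} the regular set $\alpha\cup\beta\cup\rho$. No column matches a set that is not a regular $k$-set.

\medskip
\noindent\emph{Patterns in $\Delta$.}
We claim that for each $\sigma\in\max(\Delta)$,
\begin{equation}\label{E:witness}
\text{some nonzero $y\geq0$ has $(Vy)_i\geq0$ for all $i\in\sigma$.}
\end{equation}
This is clear if $\sigma$ has a private column. Otherwise $\sigma=\alpha\cup\beta\cup\rho$ is regular. Put $c=c(\beta)$. By Lemma~\ref{L:memory}(i), the point $w(c,z^c(\alpha,\rho))$ is a convex combination of the points of $K(c,u(\beta))$. Give the matching reading columns the coefficients of this combination, and give the matching storage column with label $c$ the coefficient $1$. The resulting vector vanishes on $\alpha$, on $\beta$ and on $\rho$.

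\medskip
\noindent\emph{Patterns outside $\Delta$.}
Let $\tau\notin\Delta$, with indicator vector $\one_\tau$. We first show that, for every column $v$ of $V$,
\begin{equation}\label{E:gate}
\one_\tau\cdot v=0\ \text{ if $v$ matches $\tau$},\qquad \one_\tau\cdot v\leq-1\ \text{ otherwise}.
\end{equation}
For a matching column the sum is $Fab-Fab+0=0$. In any column the positive entries sum to less than $W$, so the sum over $\tau$ is negative if $\tau$ meets an entry $-W$. This settles the private columns, because $\tau$ is contained in no member of $\Delta$.

For a storage column of $(\alpha,\rho)$ we may now assume $\tau\subseteq\alpha\cup B\cup\rho$. If $|\tau\cap B|>b$, then
\[
\one_\tau\cdot v<Fab-Fa(b+1)+F\leq0.
\]
If $|\tau\cap B|\leq b$, then $\tau$ is contained in a regular $k$-set $\alpha\cup\beta'\cup\rho$. All proper subsets of this set are in $\Delta$, so it equals $\tau$, and $v$ matches $\tau$. The argument for reading columns is the same, with $A$ and $B$ exchanged. Since $V$ has integer entries, \eqref{E:gate} follows.

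Next we find a nonzero $\lambda\geq0$, supported in $\tau$, such that
\begin{equation}\label{E:strict}
\lambda\cdot v\leq-1\ \text{ for all columns $v$ of $V$},\qquad\|\lambda\|_1\leq2^{O(q\ell)}.
\end{equation}
If $\tau$ is not a regular $k$-set, take $\lambda=\one_\tau$. Otherwise write $\tau=\alpha\cup\beta\cup\rho$. The bit of $z^{c(\beta)}(\alpha,\rho)$ in position $u(\beta)$ is $0$, so Lemma~\ref{L:memory}(ii) provides a function $\psi(\xi)=\psi_0+\psi_1\cdot\xi$. Let $\mu\in\Z^n$ equal $\psi_0$ on one neuron of $\alpha$, equal $Fb\,\psi_1$ on the first $d$ neurons of $\rho$, and vanish elsewhere. For a matching storage column and a matching reading column we have, respectively,
\[
\mu\cdot v=Fb\,\psi\bigl(w(c,z^c(\alpha,\rho))\bigr)\leq-1,\qquad \mu\cdot v=-Fb\,\psi(\xi)\leq-1.
\]
All entries of $V$ have absolute value at most $W$. By \eqref{E:gate}, the vector
\[
\lambda=(W\|\mu\|_1+1)\,\one_\tau+\mu
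\]
satisfies \eqref{E:strict}.

Choose a positive integer $\Lambda=2^{O(q\ell)}$ that bounds all these norms $\|\lambda\|_1$, and obtain $U$ by adding $1$ to every entry of $\Lambda V$. This makes the inequalities \eqref{E:witness} strict. The product of $\lambda$ with a column of $U$ is at most $-\Lambda+\|\lambda\|_1\leq0$, so $\lambda$ is a certificate for $\tau$. Hence $\Delta(U)=\Delta$. The entries of $U$ are integers of absolute value at most $2^{C_1q\ell}$, for an absolute constant $C_1$.

\medskip
\noindent\emph{The number of inputs.}
Summing $\binom\ell b/T+1$ over the pairs $(\alpha,\rho)$ shows that there are at most $N/T+E$ storage columns. There are at most $4rqQE$ reading columns and at most $2E+(1+n4^\ell)D$ private columns. By \eqref{E:range} and \eqref{E:traces},
\[
E\leq 4rqQE\leq4n^2(n+1)^2\,2^{-\delta\ell}N\leq N/n^3.
\]
Also $4^\ell\leq2^{n/20}$. So $U$ has at most $N/T+4N/n^3+2^{n/10}D$ columns.

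Finally, choose
\[
P=\lfloor\min\{p/C_1,\,r^2\}\rfloor,\qquad\ell=\min\{P,r\},\qquad q=\lfloor P/\ell\rfloor.
\]
If $C$ is large enough, \eqref{E:range} holds. We have $P/2\leq q\ell\leq P$, so $U$ has $p$-bit weights, and
\[
T=rqh\geq\delta rP/4=\Omega(n\min\{p,n^2\}).
\]
Together with Lemma~\ref{L:basic}(ii), this proves the first assertion.

For the second assertion, note that every $\rho$ is now good. Replace the private columns of the maximal patterns of size $k-1$ by $n$ columns, the $i$th of which equals $2k-3$ at $i$ and $-2$ elsewhere. For any $(k-1)$-set $\sigma$, the sum of the new columns indexed by $\sigma$ equals $1$ on $\sigma$, so \eqref{E:witness} still holds. Every $\tau\notin\Delta$ has at least $k$ elements, so each new column sums to at most $-1$ over $\tau$, and \eqref{E:gate} still holds. The rest of the proof is unchanged, and no term involving $D$ arises. \qed

\subsection{Proof of Theorem~\ref{T:main}}

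Each ensemble has at least $2^N-1$ members. Apply Proposition~\ref{P:count} for $2\leq p<n^2$ and for $p=\infty$, and note that $m_p\geq m_\infty$. It follows that at most $n^22^{N/2}$ codes violate one of the lower bounds.

For the upper bounds, by Theorem~\ref{T:construction} it suffices to show that almost every $\M$ satisfies $2^{n/10}D_k(\Delta(\M))\leq N/n^3$ for a suitable $k$ with $\binom nk=N$. We apply that theorem with parameter $1/3$ in case (a) and $s/2$ in case (b).

In case (b), take $k=\lfloor sn\rfloor$. Apart from the negligible event that the family is empty, each $k$-set belongs to $\M$ independently with probability $\frac12$. A given $(k-1)$-set lies outside $\Delta(\M)$ with probability $2^{-(n-k+1)}\leq2^{-n/2}$, and there are at most $N$ such sets. By Markov's inequality, $D_k\leq2^{-n/4}N$ with probability tending to $1$.

In case (a) we use the following consequence of Korshunov's description of typical monotone Boolean functions \cite{Ko81,Ko03}; see \cite{JMP} for a recent treatment. It is not used elsewhere in the paper.

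\begin{thm}[Korshunov]
For all but an $o(1)$ fraction of the antichains $\M\subseteq2^{[n]}$, there is $k\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ such that every member of $\M$ has size $k-1$, $k$ or $k+1$, and at most $2^{0.6n}$ members have size other than $k$.
\end{thm}

Fix such a $k$ and the family $\mathcal E$ of members of size $k\pm1$, with $|\mathcal E|\leq2^{0.6n}$. The antichains in this class arise by adding to $\mathcal E$ an arbitrary family of $k$-sets that are comparable with no member of $\mathcal E$. At most $n|\mathcal E|$ of the $k$-sets are excluded, and these contain at most $n^2|\mathcal E|$ sets of size $k-1$. For a uniformly random $\M$ in the class, every other $(k-1)$-set lies outside $\Delta(\M)$ with probability at most $2^{-n/2}$. The expected value of $D_k$ is thus at most $(n^2+1)2^{0.6n}+2^{n/2}$.

By Markov's inequality, $D_k\leq2^{0.7n}$ for all but an $o(1)$ fraction of the class, uniformly over the classes. Each antichain lies in at most two classes, so this bound holds for almost every $\M$. Since $2^{0.8n}=o(N/n^3)$, the proof is complete. \qed

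\subsection{Networks with four weights per input}

Let $B\subseteq[n]$. A family $\mathcal Z\subseteq2^{[n]}$ is a \emph{$B$-cover} of $\Delta$ if every maximal pattern of $\Delta$ belongs to $\mathcal Z$, or differs from a member of $\mathcal Z$ in a single neuron of $B$.

\begin{prop}\label{P:cover}
If $\mathcal Z$ is a $B$-cover of $\Delta$, then $\Delta=\Delta(U)$ for a matrix $U$ with at most $|\mathcal Z|+|B|2^{|B|}$ columns, each taking at most four integer values of absolute value at most $3n^2$.
\end{prop}

\begin{proof}
To each $\zeta\in\mathcal Z$ we attach a \emph{piece} $\{\tau\subseteq S:|\tau\cap L|\leq\kappa\}$, with $L\subseteq S\cap B$. If $\zeta\in\Delta$, take
\[
L=\{i\in B\setminus\zeta:\zeta\cup\{i\}\in\Delta\},\qquad S=\zeta\cup L,\qquad\kappa=1.
\]
If $\zeta\notin\Delta$, take
\[
L=\{i\in B\cap\zeta:\zeta\setminus\{i\}\in\Delta\},\qquad S=\zeta,\qquad\kappa=|L|-1,
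\]
and discard $\zeta$ if this set $L$ is empty. Each piece is a subcomplex of $\Delta$, and every maximal pattern lies in a piece.

Put $A=[n]\setminus B$ and $W=3n^2$. Each piece gets a column equal to $2\kappa+1$ on $S\cap A$, $-2$ on $L$, $0$ on the rest of $S$, and $-W$ outside $S$. For each $\beta\in\Delta$ with $\beta\subseteq B$, and each $i\in\beta$, add a shared column $(\beta,i)$ equal to $1$ at $i$, $0$ on the rest of $\beta$, $-W$ on $B\setminus\beta$, and $-1$ on $A$.

Let $\sigma$ lie in a piece, and put $\beta=\sigma\cap B$. Give the column of that piece the coefficient $1$. For $i\in\beta$, give the column $(\beta,i)$ the coefficient $2+\frac1{2n}$ if $i\in L$, and $\frac1{2n}$ otherwise. Each neuron of $\beta$ then receives $\frac1{2n}$, and each neuron of $\sigma\cap A$ receives at least $2\kappa+1-2\kappa-\frac12>0$. Hence $\sigma\in\Delta(U)$.

Now let $\tau\notin\Delta$. If $\tau\subseteq B$, then $\one_\tau$ is a certificate: the columns of the pieces are nonpositive on $B$, and $\tau$ meets an entry $-W$ of every shared column. Otherwise, let $\lambda$ equal $1$ on $\tau\cap B$, $1/|\tau\cap A|$ on $\tau\cap A$, and $0$ elsewhere. Its product with a shared column is at most $1-1=0$. Its product with the column of a piece is at most $2\kappa+1-W/n\leq0$ if $\tau\not\subseteq S$. If $\tau\subseteq S$, then $|\tau\cap L|>\kappa$, and the product is $2\kappa+1-2|\tau\cap L|<0$. So $\lambda$ is a certificate.
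\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:every}]
In both cases, Lemma~\ref{L:cover} in the Appendix gives a $B$-cover $\mathcal Z$ with $|\mathcal Z|+|B|2^{|B|}=O(N/n)$. The upper bounds follow from Proposition~\ref{P:cover} and Lemma~\ref{L:basic}(ii).

For the lower bound, at most $4^n2^{4(n+2)}=2^{O(n)}$ columns take at most four integer values in $[-2^n,2^n]$. Networks with $m$ such columns therefore realize at most $2^{O(nm)}$ coarse codes. In both cases there are at least $2^N-1$ codes to realize, so $m=\Omega(N/n)$ for some of them.
\end{proof}

\appendix
\section{Covering the maximal patterns}

Olsen \cite{Ol} uses a covering code of the whole cube, which has size of order $2^n/n$. We need a cover adapted to the maximal patterns.

\begin{lem}\label{L:cover}
In each case of Theorem~\ref{T:every}, there are a set $B$ and a $B$-cover $\mathcal Z$ of $\Delta$ with $|\mathcal Z|+|B|2^{|B|}=O(N/n)$.
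\end{lem}

\begin{proof}
We may assume that $n$ is large.

\emph{Sparse complexes.} Put $k=\lfloor sn\rfloor$, let $2^h$ be the largest power of two not exceeding $sn/2$, and take $|B|=2^h-1$. Since $N\geq2^k$, we have $|B|2^{|B|}=O(N/n)$. The $2^h$ cosets of the Hamming code partition $2^B$, and each has covering radius one. For any coset, the sets $\zeta$ of size at most $k+1$ with $\zeta\cap B$ in that coset form a $B$-cover. For some coset the number of these sets is at most
\[
2^{-h}\sum_{j\leq k+1}\binom nj=O(N/n),
\]
where we use $s<\frac12$ to compare the sum with a geometric series.

\emph{Arbitrary complexes.} Take $B=B_1\sqcup B_2$ with $|B_1|=|B_2|=b=\lfloor n/4\rfloor$. Again $|B|2^{|B|}=O(N/n)$. Write subsets of $[n]$ as triples $(\alpha,x,y)$, with $\alpha\subseteq[n]\setminus B$, $x\subseteq B_1$ and $y\subseteq B_2$.

Cooper, Ellis and Kahng \cite{CEK} proved that there is a family $\mathcal D^+\subseteq2^{B_2}$ of size $O(2^b/b)$ such that every $y\subseteq B_2$ is contained in some $y^+\in\mathcal D^+$ with $|y^+\setminus y|\leq1$. Taking complements gives a family $\mathcal D^-\subseteq2^{B_1}$ of the same size such that every $x\subseteq B_1$ contains some $x^-\in\mathcal D^-$ with $|x\setminus x^-|\leq1$. Relabel these families, and the maps $y\mapsto y^+$ and $x\mapsto x^-$, by independent uniformly random permutations of $B_2$ and $B_1$. Let $\mathcal Z$ consist of the sets
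\begin{enumerate}
\item $(\alpha,x,y)\in\max(\Delta)$ with $y\in\mathcal D^+$;
\item $(\alpha,x,y)\in\Delta$ with $x\in\mathcal D^-$ and $(\alpha,x,y^+)\notin\Delta$;
\item $(\alpha,x,y)\notin\Delta$ with $y\in\mathcal D^+$ and $(\alpha,x^-,y)\in\Delta$.
\end{enumerate}
A maximal pattern $(\alpha,x,y)$ that is not of type (1) satisfies $(\alpha,x,y^+)\notin\Delta$ and $(\alpha,x^-,y)\in\Delta$. If $(\alpha,x^-,y^+)\notin\Delta$, then $(\alpha,x^-,y)$ is of type (2). Otherwise $(\alpha,x,y^+)$ is of type (3). So $\mathcal Z$ is a $B$-cover.

Put $M_b=\binom b{\lfloor b/2\rfloor}$. For fixed $\alpha$ and $y\in\mathcal D^+$, Sperner's theorem allows at most $M_b$ sets of type (1).

For type (2), condition on the permutation of $B_1$, fix $\alpha$ and $x\in\mathcal D^-$, and let $\Gamma=\{y:(\alpha,x,y)\in\Delta\}$. This family is closed under taking subsets. Given that $y^+\neq y$, the added neuron is uniformly distributed in $B_2\setminus y$. A uniformly random maximal chain in $2^{B_2}$ passes through $y$ with probability at least $1/M_b$, and then also adds a uniformly distributed neuron. Hence, for $y\in\Gamma$,
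\[
\Pr[y^+\notin\Gamma]\leq M_b\Pr[\text{$y$ is the last set of the chain that lies in $\Gamma$}].
\]
Summing over $y$, we expect at most $M_b$ sets of type (2) for this $\alpha$ and $x$. Type (3) is treated in the same way, with the two blocks exchanged and the chain traversed downward. Some choice of the permutations therefore gives
\[
|\mathcal Z|\leq3\cdot2^{n-2b}\,|\mathcal D^+|\,M_b=O(2^n/n^{3/2})=O(N/n).\qedhere
\]
\end{proof}

\end{document}
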